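\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,tikz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}

\title{Tight Worst-Case Bounds\\ for Two Descents to the\\ Pareto Optimal Equitable Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dall'Aglio, Di Luca and Milone find the Pareto optimal equitable allocation of $m$ divisible goods among three players by walking on the faces of the Pareto boundary, either to the best adjacent face or in the steepest direction. We show that, in the worst case, the first walk takes $m^2/4+O(m)$ steps and the second takes $m^2/2+O(m)$. Steepest descent can thus visit all but $O(m)$ of the faces. This remains true for every continuous and symmetric way of measuring lengths that is fixed before the instance is given. For every fixed number $n\ge3$ of players, the natural extensions of both walks (with lengths measured in total variation on the Radon--Nikodym set) take $\Theta(m^{n-1})$ steps in the worst case. All our examples have positive normalized valuations, and the walks start from the face that those authors suggest.
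\end{abstract}

\section{The Problem}

The players in $N=\{1,\ldots,n\}$, $n\ge 3$, have to share $m$ homogeneous divisible goods. An \emph{instance} is a matrix $(a_{ij})$, where $a_{ij}$ is the worth of good $j$ to player $i$. Utilities are
\begin{description}
\item[linear] a fraction $t$ of good $j$ adds $ta_{ij}$ to the utility of player $i$;
\item[normalized] $\sum_j a_{ij}=1$ for every $i$;
\item[positive] $a_{ij}>0$ for every $i$ and $j$.
\end{description}
The goal is an allocation that is Pareto optimal and gives all the players the same utility (a PO-EQ allocation). With two players it is found by the Adjusted Winner procedure \cite{bt96}.

For three players, Dall'Aglio, Di Luca and Milone \cite{ddm16} (see also \cite{ddm17}) arrange the faces of the Pareto boundary in a graph with at most $m(m+1)/2$ vertices, and give two algorithms that walk on it. The \emph{simple algorithm} moves to the best adjacent vertex. The second algorithm is a \emph{steepest descent}. Both are shown to terminate because no vertex is repeated, so the only bound obtained on the number of steps is the number of faces. The purpose of a walk is to avoid inspecting every face, and we ask how far this bound can be improved.

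It can be improved very little. We prove the following bounds on the worst-case number of steps, for $m$ large enough. The extensions to $n$ players, the length rules that measure steepness, and the rule $\ell_0$ that comes from \cite{ddm16} are defined in Section \ref{sec:frame}.

\begin{center}
\small
\begin{tabular}{llccc}
\toprule
Players & Algorithm & At least & At most & Theorem\\
\midrule
$3$ & steepest, any length rule & $\frac{(m-1)(m-4)}2$ & $\frac{(m-1)(m+2)}2$ & \ref{th:steep3}\\[6pt]
$3$ & simple & $\frac{(m-5)(m-7)}4$ & $\frac{m(m+15)}4$ & \ref{th:simple3}\\[6pt]
$n$ & simple & $\big\lfloor\frac{m-2n+1}{4n-7}\big\rfloor^{n-1}$ & $\binom{m+n-2}{n-1}-1$ & \ref{th:simplen}\\[6pt]
$n$ & steepest, rule $\ell_0$ & $\big\lfloor\frac{2(m-n-2)}{n(n-1)}\big\rfloor^{n-1}$ & $\binom{m+n-2}{n-1}-1$ & \ref{th:steepn}\\
\bottomrule
\end{tabular}
\end{center}

For three players the leading constants are exact. Steepest descent may visit almost every face, whereas the simple algorithm never makes more than about half that number of steps. For every fixed $n$ the exponent is exact.

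The two algorithms are relatives of the greatest improvement and steepest edge rules of the simplex method. Following Klee and Minty \cite{km72}, these rules were shown to be exponential by Jeroslow \cite{j73} and by Goldfarb and Sit \cite{gs79}; see \cite{az99} for fixed dimension and \cite{dm23} for recent unified examples. Black \cite{b24} obtained exponential examples for steepest edge in every norm, and Zadeh \cite{z73} gave exponential examples for minimum cost flow algorithms. The closest result in spirit is due to Kaibel, Mechtel, Sharir and Ziegler \cite{kmsz05}: on simple $3$-polytopes, steepest decrease can visit almost all the vertices, and greatest decrease about three quarters of them. These constructions choose the polytope freely, or let the dimension grow. Here the number of players is fixed, each move rescales the weights of a coalition, and the objective is dictated by equitability. We know of no published lower bound for this setting. The devices that we borrow are credited where they are used.

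Our bounds concern the two algorithms, not the problem itself, which for fixed $n$ can be solved with $O(m)$ arithmetic operations by multidimensional search \cite{z84}. Our examples use goods of very different sizes, and we make no claim for valuations of bounded precision. For $n>3$ we leave open both the leading constants and the case of other length rules.

\section{Geometrical Framework}\label{sec:frame}

\subsection{The graph of the Pareto faces}

Let $\gamma=(\gamma_1,\ldots,\gamma_n)$ be a vector of positive weights, considered up to a common factor, and write $\gamma(S)=\sum_{i\in S}\gamma_i$. Put
\[
g(\gamma)=\frac1{\gamma(N)}\sum_{j}\max_{i\in N}\gamma_ia_{ij}.
\]
This function is convex on the simplex $\gamma(N)=1$. Its minimizers are the normals of the hyperplanes that support the set of attainable utilities at the PO-EQ point \cite{d01}. In the Radon--Nikodym set (RNS, see \cite{b05}) the weights $\gamma$ are represented by the probability vector $\beta=RD(\gamma)$ proportional to $(1/\gamma_1,\ldots,1/\gamma_n)$.

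\begin{defin}
Player $i$ \textbf{claims} good $j$ at $\gamma$ if $\gamma_ia_{ij}=\max_k\gamma_ka_{kj}$. The \textbf{dispute graph} at $\gamma$ links two players when they claim a common good. A \textbf{cell} is a maximal set of weights on which all the claims are the same.
\end{defin}

\begin{theo}\label{th:ds}
(Theorems 1 and 15 and Proposition 17 in \cite{ds04}) For any positive matrix $(a_{ij})$, the closures of the cells form a polyhedral decomposition in the coordinates $\log\gamma_i$. The dimension of a cell is the number of components of its dispute graph, minus one. The cells of dimension zero correspond to the maximal cells of a subdivision of a product of simplices $\Delta_{n-1}\times\Delta_{m-1}$.
\end{theo}

Cells of dimension zero are called \emph{vertices}. Their number is at most the normalized volume of the product, which is
\begin{equation}\label{eq:count}
\binom{m+n-2}{n-1}.
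\end{equation}
A one-dimensional cell joining two vertices is an \emph{arc}. The vertices are the normals of the Pareto faces of dimension $n-1$, and for $n=3$ vertices and arcs form the graph of \cite{ddm16}.

For $\varnothing\ne S\subsetneq N$, let $\gamma^{S,t}$ be obtained from $\gamma$ by multiplying the weights in $S$ by $e^t$. We call $S$ a \emph{direction} at the vertex $\gamma$ if, for small $t>0$, the components of the dispute graph at $\gamma^{S,t}$ are exactly $S$ and $N\setminus S$. The directions correspond to the one-dimensional cells at $\gamma$. Give each good to one of its claimants at $\gamma$, in $S$ whenever possible, and let $u_i$ be the resulting utilities. Then
\begin{equation}\label{eq:der}
D_Sg(\gamma):=\frac{d}{dt}g(\gamma^{S,t})\Big|_{t=0+}=\frac1{\gamma(N)}\sum_{i\in S}\gamma_i\big(u_i-g(\gamma)\big).
\end{equation}
On the simplex, $g$ is affine on each cell, so its change along an arc has the sign of $D_Sg$. If a direction $S$ leads to no vertex, the claims are the same for all $t>0$. Then $u_i=0$ outside $S$, and \eqref{eq:der} is positive. Hence every descending direction is an arc.

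\subsection{The two algorithms}

\begin{defin}
A \textbf{length rule} is a function $\ell(\gamma,S)>0$ that is continuous in $\gamma$ on the open simplex, satisfies $\ell(\gamma,S)=\ell(\gamma,N\setminus S)$, and does not depend on the instance. The \textbf{slope} of the direction $S$ is $D_Sg(\gamma)/\ell(\gamma,S)$.
\end{defin}

One should think of $\ell(\gamma,S)$ as the speed of the curve $\gamma^{S,t}$. Any norm on the simplex of weights, on RNS, or on the logarithms of the weight ratios gives a length rule. In \cite{ddm16} the derivative is taken per unit change of the RNS coordinate of the player towards whom, or away from whom, one moves.\footnote{The displacement printed in Lemma 2 of \cite{ddm16} has its last two entries interchanged, since the move must preserve $\gamma_2/\gamma_3=\beta_3/\beta_2$. We use the true derivative along the arc.} Along $\gamma^{S,t}$ the sum $\beta(S)$ changes at the rate $-\beta(S)(1-\beta(S))$, so this is the rule
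\[
\ell_0(\gamma,S)=\beta(S)\big(1-\beta(S)\big),\qquad \beta=RD(\gamma).
\]
It is the speed in total variation on RNS, and we use the same formula for every $n$.

\begin{description}
\item[Simple algorithm] While some adjacent vertex has a lower value of $g$, move to one with the lowest value.
\item[Steepest descent] While some direction has a negative slope, follow one with the lowest slope to the next vertex.
\end{description}
The \emph{standard start}, suggested in \cite{ddm16}, is the vertex closest to the center of RNS (we use the Euclidean distance). It is unique in all our examples. Our lower bounds hold from the standard start, and our upper bounds from any start, however ties are broken.

Both algorithms strictly decrease $g$, so they make fewer steps than \eqref{eq:count}. Splitting a good into identical parts changes neither $g$ nor the graph. An example with at most $m$ goods therefore gives one with exactly $m$.

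\section{Steepest descent among three players}

We arrange $m-3$ goods so that a single path passes through all the vertices they create. Their sizes grow quickly, so each choice of the algorithm is governed by one good. Three further goods take care of the normalization.

\begin{theo}\label{th:steep3}
Let $n=3$. For every length rule and every $m\ge5$ there is an instance with $m$ goods on which steepest descent, from the standard start, makes exactly $(m-1)(m-4)/2$ steps. On no instance does it make more than $(m-1)(m+2)/2$ steps.
\end{theo}

\begin{proof}
The upper bound follows from \eqref{eq:count}. For the lower bound put $K=m-3$ and $\ell_i(\gamma)=\ell(\gamma,\{i\})$.

\medskip\noindent\textbf{The location.}
Let $c$ be the center of RNS and let $B=\{\beta\in RNS:|\beta-c|<1/10\}$. In $B$ the ratio of any two weights is less than $2$. The open set
\[
\{\beta\in B:\ |\beta-c|^2<\min(\beta_2,\beta_3)-1/3\}
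\]
contains $c+(-2r,r,r)$ for small $r>0$. It is covered by the three relatively closed sets on which $\ell_1$, $\ell_2$ or $\ell_3$ is largest, and one of these has an interior point. After renaming the players, we obtain a nonempty open set $U\subset B$ on which
\begin{equation}\label{eq:U}
\ell_3\ge\max(\ell_1,\ell_2)\qquad\text{and}\qquad|\beta-c|^2<\beta_1-1/3 .
\end{equation}
Fix $\gamma^0$ with $RD(\gamma^0)\in U$. We describe weights by points $x\in\R^2$, through
\[
\gamma(x)=(\gamma^0_1e^{x_1},\gamma^0_2e^{x_2},\gamma^0_3).
\]
Raising $x_1$ moves $\beta$ in the direction $\beta-(1,0,0)$. The inner product of this vector with $\beta-c$ is $|\beta-c|^2-(\beta_1-1/3)$, which is negative on $U$. We can thus fix $\rho>0$ such that $x=(\rho,0)$ is strictly closer to $c$, in RNS, than $x=(0,0)$.

\medskip\noindent\textbf{The goods.}
Let $0<\varepsilon<\rho/K$ and $\eta>0$ be small; $\varepsilon$ is chosen first. Put $y_j=\varepsilon j$ for $j<K$ and $y_K=\rho$. Let $(p_j,q_j)=(1,2)$ if $K-j$ is even, and $(p_j,q_j)=(2,1)$ otherwise. For $j=1,\ldots,K$ define $z^j\in\R^2$ and the values of good $j$ by
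\[
z^j_{q_j}=\varepsilon j^2,\qquad z^j_{p_j}=\varepsilon j^2+y_j,\qquad
a_{ij}=\eta^{K+1-j}\,e^{-z^j_i}/\gamma^0_i ,
\]
with the convention $z^j_3=x_3=0$. Good $j$ is claimed by the players who maximize $x_i-z^j_i$. It is disputed on the three half-lines that leave $z^j$ along $-e_1$, $-e_2$ and $(1,1)$.

Let $A_i=\sum_{j\le K}a_{ij}$. Good $K+i$ is worth $4/5$ to player $i$ for $i=1,2$, and good $K+3$ is worth $4/5-A_3$ to player $3$. Each player's remaining value is divided equally between the other two of these three goods. For small $\eta$ these remaining entries lie in $(0,1/10]$, and throughout $B$ good $K+i$ is claimed by player $i$ alone. Hence, on $B$,
\begin{equation}\label{eq:lex}
g=\frac45+\sum_{j=1}^K\eta^{K+1-j}h_j,\qquad
h_j(x)=\frac{\max\{e^{x_1-z^j_1},\,e^{x_2-z^j_2},\,1\}-1}{\Gamma},
\end{equation}
where $\Gamma=\gamma_1(x)+\gamma_2(x)+\gamma_3(x)$.

\medskip\noindent\textbf{The path.}
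For $1\le r\le j\le K$ let $v_{j,r}$ be the point with
\[
x_{q_j}=\varepsilon j^2,\qquad x_{p_j}=\varepsilon j^2+(-1)^{j-r}y_r .
\]
Then $v_{j,j}=z^j$ and, for $j\ge2$, $v_{j,j-1}=z^{j-1}+\varepsilon j(1,1)$. Call \emph{row $j$} the segment from $z^j$ to $v_{j,j-1}$. It has direction $-e_{p_j}$ and contains every $v_{j,r}$. Call \emph{link $j$} the segment from $v_{j,j-1}$ to $z^{j-1}$. Rows and links form a path from $z^K$ to $z^1$ along which neither coordinate increases (Figure \ref{fig:path}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.28]
\clip (-1,-1) rectangle (23,19);
\foreach \x/\y in {1/2,6/4,9/12,20/16}
 {\draw[gray] (-1,\y)--(\x,\y)--(\x,-1); \draw[gray] (\x,\y)--++(20,20);}
\draw[very thick] (20,16)--(13,16)--(9,12)--(9,7)--(6,4)--(3,4)--(1,2);
\foreach \x/\y in {20/16,18/16,15/16,13/16,9/12,9/10,9/7,6/4,3/4,1/2}
 {\fill (\x,\y) circle (8pt);}
\node[below right] at (20,16) {$z^4$};
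\node[above left] at (9,12) {$z^3$};
\node[below right] at (6,4) {$z^2$};
\node[below right] at (1,2) {$z^1$};
\end{tikzpicture}
\caption{The path through the ten vertices created by $K=4$ goods.}\label{fig:path}
\end{figure}

On row $j$ both coordinates are smaller than those of $z^l$ for $l>j$, and larger than those of $z^l$ for $l<j$. The claims on this row are therefore as follows.
\begin{itemize}
\item A good $l$ with $j<l\le K$ is claimed by player $3$ alone.
\item Good $j$ is claimed by $q_j$ and $3$, and at $z^j$ also by $p_j$.
\item A good $l<j$ is not claimed by $3$. It is disputed between $1$ and $2$ exactly at $v_{j,l}$. Good $j-1$ is claimed by $p_j$ on the whole row.
\end{itemize}
So the $v_{j,r}$ are $K(K+1)/2$ distinct vertices. By \eqref{eq:count}, the first $K$ goods create no others.

As $\varepsilon\to0$, the point $z^K$ tends to $(\rho,0)$ and the other $v_{j,r}$ tend to $(0,0)$. Fix $\varepsilon$ so that these other points lie in $U$ and are farther from $c$ than $z^K$. Rows and links are straight segments in RNS, so the path lies in $B$. Any further vertex of the instance is outside $B$. Thus $z^K$ is the standard start.

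\medskip\noindent\textbf{The choices.}
Consider $v_{j,r}$ with $j\ge2$, and write $p=p_j$, $q=q_j$. The available directions are $-e_p$, $-e_q$ and $(1,1)$ if $r=j$. They are $\pm e_p$ and $\pm(1,1)$ if $r<j$. The directions $\pm e_i$ have length $\ell_i$, and $\pm(1,1)$ have length $\ell_3$.

The functions $h_l$ with $l>j$ vanish near $v_{j,r}$. Along $(1,1)$ the function $h_j$ has a positive derivative, so by \eqref{eq:lex} this direction ascends when $\eta$ is small. Along the other available directions $h_j$ stays zero, and the derivative of $g$ is
\[
\eta^{K+2-j}\big(Dh+O(\eta)\big),\qquad h=h_{j-1}.
\]
At $v_{j,r}$ we have $h=(E-1)/\Gamma$ with $E=e^{x_p-z_p^{j-1}}>1$. In particular $0<\Gamma h<E$.

\begin{description}
\item[Case 1: $r\ne j-1$.] Only $p$ claims good $j-1$, so $D_{e_p}h=-D_{-e_p}h$ and
\begin{gather*}
\Gamma D_{-e_q}h=\gamma_qh>0,\\
\Gamma D_{-e_p}h=-E+\gamma_ph\ <\ -E+(\gamma_p+\gamma_q)h=\Gamma D_{-(1,1)}h\ <\ 0 .
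\end{gather*}
If $r=j$, the only available descending direction is $-e_p$. If $r<j$, it competes with $-(1,1)$. Its derivative is strictly more negative and, by \eqref{eq:U}, its length is no larger. In both cases the algorithm continues along the row.
\item[Case 2: $r=j-1$.] Both $p$ and $q$ claim good $j-1$. Now $\Gamma D_{-e_p}h=\gamma_ph>0$ and $\Gamma D_{e_p}h=E-\gamma_ph>0$, while $D_{-(1,1)}h<0$ as before. The algorithm follows the link to $z^{j-1}$.
\end{description}
There are finitely many comparisons, so one small $\eta$ serves for all of them. At $z^1$ we have $g=4/5$, the least value of \eqref{eq:lex}, and the algorithm stops. It has made $K(K+1)/2-1=(m-1)(m-4)/2$ steps.
\end{proof}

A random start does not help much. The path contains all but $O(m)$ of the vertices, so from a uniformly chosen vertex the expected number of steps on this instance is at least $m^2/4-O(m)$.

\section{Piecewise linear models}

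The remaining examples are designed in a linearized setting and then turned into instances.

\begin{defin}
A \textbf{model} is a finite list of goods. Good $j$ has a size $w_j\ge0$, offsets $t_{ij}\in\R\cup\{+\infty\}$ for $i\in N$, and a reference player $o(j)$ with $t_{o(j),j}=0$. At $x\in\R^n$ it is claimed by the players who maximize $x_i-t_{ij}$. We put
\[
F(x)=\sum_jw_j\Big(\max_{i}(x_i-t_{ij})-x_{o(j)}\Big),\qquad\sigma(x)=\sum_{i<n}(x_i-x_n).
\]
\end{defin}

Adding a constant to all the coordinates changes nothing, and we normalize $x_n=0$. Cells, vertices, directions and arcs are defined as before, with $x+t\one_S$ in place of $\gamma^{S,t}$. On a bounded set the infinite offsets can be replaced by large finite ones, so Theorem \ref{th:ds} describes the cells. There are finitely many vertices. The function $F$ is convex, nonnegative and affine on each cell.

\begin{lem}\label{lem:real}
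Fix a model with $m_0$ goods and numbers $V>0$ and $0<\kappa\le1$. Put $P=1-\kappa/8$, $\gamma^0=(1,\ldots,1,\kappa)$ and
\[
\gamma_i(x)=\gamma_i^0e^{\varepsilon x_i},\qquad\Omega=\{\gamma:\ \gamma_i<(2/\kappa)\gamma_k\text{ for all }i,k\}.
\]
For every $\varepsilon>0$ there are a number $\lambda>0$ and an instance with $m_0+n$ goods such that:
\begin{enumerate}[(i)]
\item if $\gamma(x)\in\Omega$, the dispute graph of the instance at $\gamma(x)$ is that of the model at $x$;
\item for every $x$, as $\varepsilon\to0$,
\[
\frac{n-1+\kappa}{\lambda\varepsilon}\big(g(\gamma(x))-P\big)\longrightarrow m_0+F(x)-V\sigma(x),
\]
and the one-sided directional derivatives in $x$ converge as well.
\end{enumerate}
\end{lem}

\begin{proof}
The set of $x$ with $\gamma(x)\in\Omega$ is bounded. Replace the infinite offsets by numbers so large that no claim changes on this set. Put
\[
b_i=V+\sum_{j:\,o(j)=i}w_j\quad(i<n),\qquad b_n=-(n-1)V+\sum_{j:\,o(j)=n}w_j .
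\]
The instance has the goods $j$ of the model and one further good $i^*$ for each player $i$, with
\begin{equation}\label{eq:vals}
a_{ij}=\lambda(w_j+\varepsilon)e^{-\varepsilon t_{ij}}/\gamma_i^0,\qquad a_{ii^*}=P-\lambda b_i/\gamma^0_i .
\end{equation}
The remaining value of player $i$ is divided equally among the goods $k^*$ with $k\ne i$. For small $\lambda$ we have $a_{ii^*}>3/4$ and $0<a_{ik^*}<\kappa/8$. On $\Omega$ the good $i^*$ is then claimed by $i$ alone, which proves (i).

For $\gamma=\gamma(x)\in\Omega$,
\[
\frac{\gamma(N)}\lambda\big(g(\gamma)-P\big)=\sum_j(w_j+\varepsilon)e^{\varepsilon\max_i(x_i-t_{ij})}-\sum_ib_ie^{\varepsilon x_i}.
\]
Since $\sum_ib_i=\sum_jw_j$, the right side is $\varepsilon(m_0+F(x)-V\sigma(x))$ plus an error that is $O(\varepsilon^2)$, together with its directional derivatives. Moreover $\gamma(N)\to n-1+\kappa$, with derivatives $O(\varepsilon)$. This proves (ii).
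\end{proof}

For small $\varepsilon$, all the vertices and arcs of the model are mapped into $\Omega$. By (i) they are then vertices and arcs of the instance, and the directions at these vertices are the same.

\section{The simple algorithm}

In a model, the \emph{gain} of a move is the increase of $\sigma-F$. A path $x^0,\ldots,x^L$ of adjacent vertices is \emph{greedy} if, at each $x^s$ with $s<L$:
\begin{itemize}
\item every direction in which $\sigma-F$ has a nonnegative derivative is an arc;
\item the arc to $x^{s+1}$ has a positive gain, strictly larger than that of any other arc.
\end{itemize}

\begin{lem}\label{lem:greedy}
If a model with $m_0$ goods has a greedy path with $L$ arcs, there is an instance with $m_0+n$ goods on which the simple algorithm makes at least $L$ steps from the standard start.
\end{lem}

\begin{proof}
Translate the model so that $x^0=0$, and apply Lemma \ref{lem:real} with $V=\kappa=1$ and $\varepsilon$ small. Then $x^0$ is the center of RNS. At $x^s$, the directions in which $\sigma-F$ has a negative derivative increase $g$. The other directions lead to the same neighbors as in the model, and the strict comparisons among these are preserved by (ii).
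\end{proof}

To make a path greedy we cut every competing arc short, by placing another dispute just beside the path. The idea of shortening unwanted edges goes back to Jeroslow \cite{j73}.

\subsection{Three players}

\begin{theo}\label{th:simple3}
Let $n=3$ and $m\ge8$. The simple algorithm never makes more than $m(m+15)/4$ steps. There is an instance with $m$ goods on which it makes at least $(m-5)(m-7)/4$ steps from the standard start.
\end{theo}

\begin{proof}
\textbf{Upper bound.} We count the vertices that are skipped, as is done for $3$-polytopes in \cite{kmsz05}. Let $v_0,\ldots,v_L$ be a run. The lower neighbors of $v_s$, $s<L$, have values in $[g(v_{s+1}),g(v_s))$, and these intervals are disjoint. Hence the numbers of lower neighbors of $v_0,\ldots,v_{L-1}$ add up to at most $m(m+1)/2$.

\smallskip\noindent\textbf{Claim.} All but at most $7m$ vertices have two or more lower neighbors.

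\smallskip
The weights at which a given good is claimed by exactly two given players form an open segment of the simplex. Call these $3m$ segments \emph{branches}. Along a branch $g$ is convex. Its slope jumps at each vertex on the branch, because there the third player disputes some good. So at most two vertices of a branch minimize $g$ on it, and each of the others has a lower neighbor along the branch. Discard these at most $6m$ minimizers, and the at most $m$ vertices at which some good is claimed by all three players. Every remaining vertex lies on two branches that belong to different pairs of players, and has a lower neighbor along each. This proves the Claim.

Each of $v_0,\ldots,v_{L-1}$ has at least one lower neighbor. Therefore $2L-7m\le m(m+1)/2$, as required.

\medskip\noindent\textbf{Lower bound.} We use a model in which all sizes are zero, so that the gain is the increase of $x_1+x_2$. A good \emph{at} $z\in\R^2$ has offsets $(z_1,z_2,0)$. It is disputed on the half-lines that leave $z$ along $-e_1$, $-e_2$ and $(1,1)$; we call the last one its diagonal.

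Let $K=\lfloor m/2\rfloor-2$ and $\delta_s=3^{-s}$. Let $(d_s,d_s')=(e_1,e_2)$ for odd $s$, and $(e_2,e_1)$ for even $s$. Consider the staircase with corners
\[
\xi^0=0,\qquad\xi^s=\xi^{s-1}+(6s-3)d_s\quad(1\le s\le K),
\]
and call $[\xi^{s-1},\xi^s]$ its segment $s$. Place one good at $0$. For each $s$, place a \emph{guide} at $\xi^s+d_s$ and a \emph{guard} at $\xi^s+2d_s+\delta_sd'_s$. Segment $s$ lies on a half-line of its guide, and $\xi^0,\ldots,\xi^{K-1}$ are vertices. So the vertices on the staircase form a path.

This path is greedy. A guard of index $r\ge s$ exceeds $\xi^s$ in both coordinates, so its half-lines miss segment $s$. The coordinates of all the other goods are multiples of $\delta_{s-1}$, and hence so are those of the vertices on segment $s$. Each step along this segment thus gains at least $\delta_{s-1}=3\delta_s$. The only other directions with a nonnegative derivative are $d_s'$ and $(1,1)$. When available, they meet the half-line of guard $s$ parallel to the segment, and gain at most $2\delta_s$.

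It remains to count. At $\xi^s$ we have $x_1-x_2=(-1)^{s+1}3s$. On the diagonals of guide $r$ and guard $r$, the difference $x_1-x_2$ equals
\[
(-1)^{r+1}(3r+1)\qquad\text{and}\qquad(-1)^{r+1}(3r+2-\delta_r).
\]
These numbers are distinct and nonzero, and for $r\le s-2$ their absolute values are less than $3(s-1)$. For such $r$, on segment $s$ we also have $\sigma\ge\sigma(\xi^{r+1})\ge\sigma(\xi^r)+9$, which exceeds the value of $\sigma$ at both goods. So both diagonals cross the interior of segment $s$, and for $s\ge2$ so does the diagonal of the good at $0$. The path therefore has at least
\[
K+\sum_{s=2}^K(2s-3)=K(K-1)+1
\]
vertices. Lemma \ref{lem:greedy} gives an instance with $2K+4\le m$ goods and at least $K(K-1)\ge(m-5)(m-7)/4$ steps.
\end{proof}

\subsection{Any number of players}

Each additional player will make the previous ones repeat their whole walk many times.

\begin{theo}\label{th:simplen}
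Let $n\ge3$, $Q\ge1$ and $m\ge(4n-7)Q+2n-1$ be integers. There is an instance with $n$ players and $m$ goods on which the simple algorithm makes at least $Q^{n-1}$ steps from the standard start.
\end{theo}

\begin{proof}
We build models on the players $[k]=\{1,\ldots,k\}$ for $k=2,\ldots,n$. In each of them the last player has the role of $n$. Every good has only two finite offsets: $t$ for a player $i$, and $0$ for its reference player $l>i$. It is disputed on the hyperplane $x_i-x_l=t$ and adds $w\max(x_i-x_l-t,0)$ to $F$. There are two kinds of goods:
\begin{description}
\item[walls] $x_i-x_{i+1}=0$, one for each $i<k$, of size $n$;
\item[marks] with $t<0$, of size $0$.
\end{description}
A set $S$ is a direction at a vertex when the hyperplanes through the vertex connect $S$ and also connect its complement.

On the cone $x_1\le\cdots\le x_k$ we have $F=0$. At a vertex of this cone, $\sigma-F$ has a negative derivative in the direction $S$ if $k\in S$. The same holds if the move crosses a wall, that is, if $i\in S$, $i+1\notin S$ and $x_i=x_{i+1}$ for some $i$. Call the other directions \emph{free}. A free direction eventually meets a wall. It is therefore an arc, contained in the cone, from $x$ to some $x+\tau\one_S$, and its gain is $\tau|S|$. To check that a path in the cone is greedy, it suffices to compare the free directions.

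\smallskip\noindent\textbf{Claim.} For $2\le k\le n$ there are an integer $D_k\ge1$ and a model on $[k]$ with $(4k-7)Q+k-1$ goods, whose marks have $-D_k\le t<0$, and which has a greedy path from $-D_k\one_{[k-1]}$ to $0$ with at least $Q^{k-1}$ arcs.

\smallskip
For $k=2$ take $D_2=Q$ and the marks $t=-Q,\ldots,-1$.

Assume the Claim for some $k<n$. Let $\theta\in(0,1]$ be a lower bound for the gains along its path, and for the differences between distinct finite offsets of its model. Choose
\[
\frac{\theta}{k+1}>\delta_1>\cdots>\delta_{2Q}>0 .
\]
Put $E=D_k+1$, $D_{k+1}=Q(E+1)$ and $h_r=-(Q+1-r)(E+1)$ for $1\le r\le Q+1$. Add player $k+1$, the wall $x_k-x_{k+1}=0$ and, for $r=1,\ldots,Q$, the four marks
\[
x_{k-1}-x_{k+1}\in\{h_r,\ h_r+\delta_{2r-1}\},\qquad x_k-x_{k+1}\in\{h_r+E,\ h_r+E+\delta_{2r}\}.
\]
This adds $4Q+1$ goods, and all marks have $-D_{k+1}\le t<0$. Write $\langle a,b\rangle$ for the point with $x_1=\cdots=x_{k-1}=a$, $x_k=b$ and $x_{k+1}=0$. We describe a greedy path from the vertex $\langle h_r,h_r\rangle$ to $\langle h_{r+1},h_{r+1}\rangle$.

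\begin{description}
\item[Phase 1: from $\langle h_r,h_r\rangle$ to $\langle h_r,h_r+E\rangle$.] The players other than $k$ are connected by walls and by the mark $h_r$, so $\{k\}$ is a free direction. Before the endpoint this move crosses only old hyperplanes, and each step gains at least $\theta$. Any other free direction contains a player of $[k-1]$, and hence contains $k-1$. It is stopped by the mark $h_r+\delta_{2r-1}$, and gains at most $k\delta_{2r-1}<\theta$.

\item[Phase 2: on to $\langle h_r+1,h_r+E\rangle$.] No old mark passes through $\langle a,h_r+E\rangle$ for $a<h_r+1$. At $a=h_r$ and at $a=h_r+\delta_{2r-1}$ the free directions are therefore $[k-1]$ and $\{k\}$. The direction $\{k\}$ gains $\delta_{2r}$. The direction $[k-1]$ gains first $(k-1)\delta_{2r-1}$ and then $(k-1)(1-\delta_{2r-1})$, so it is chosen both times.

\item[Phase 3: on to $\langle h_r+E,h_r+E\rangle$.] Follow the old path, translated so that $x_k=h_r+E$. Along this path, and along the old free arcs that leave it, $x_{k-1}$ stays in $[h_r+1,h_r+E]$. This interval contains no new mark for $x_{k-1}$, so player $k+1$ is linked to $k$ only. The free directions that avoid $k$ are thus the old ones, with the same gains. A free direction that contains $k$ gains at most $k\delta_{2r}<\theta$. So the old path remains greedy.

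\item[Phase 4: on to $\langle h_{r+1},h_{r+1}\rangle$.] At $\langle b,b\rangle$, with $b=h_r+E$ or $b=h_r+E+\delta_{2r}$, the dispute graph is the path $1,2,\ldots,k+1$. The only free direction is $[k]$. Two steps lead to $b=h_r+E+1=h_{r+1}$.
\end{description}
Joining these paths for $r=1,\ldots,Q$ gives a greedy path from $-D_{k+1}\one_{[k]}$ to $0$ that contains $Q$ copies of the old one. This proves the Claim. The theorem follows from the case $k=n$ and Lemma \ref{lem:greedy}.
\end{proof}

\section{Steepest descent among any number of players}

Near a corner of RNS, the length $\ell_0(\gamma,S)$ is almost additive in $S$. We use this to make steepest descent follow the solution of a parametric flow problem. Forcing a steepest edge rule onto a parametric path is the strategy of Black \cite{b24}, who does so by applying a linear map to the polytope. Here the corner of RNS takes the place of that map.

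A \emph{network} has node set $N$ and directed edges, possibly parallel, with positive capacities and nonnegative costs. We require that no edge leaves $n$ and that some edge of cost zero enters $n$. Let $\psi(\mu)$ be the least cost of a flow that sends $\mu$ units from each node of $N'=N\setminus\{n\}$ to $n$. The function $\psi$ is convex and piecewise linear where it is finite.

\begin{lem}\label{lem:param}
Suppose that a network has $m_0$ edges and that $\psi$ is finite on $[0,T]$, with $L$ linear pieces. Then there is an instance with $m_0+n+1$ goods on which steepest descent with the rule $\ell_0$ makes at least $L$ steps from the standard start.
\end{lem}

\begin{proof}
Turn each edge $i\to k$, of capacity $w$ and cost $t$, into a good of size $w$. Its offset is $t$ for $i$, zero for its reference player $k$, and $+\infty$ for the others. It adds $w\max(x_i-x_k-t,0)$ to $F$. By linear programming duality,
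\begin{equation}\label{eq:dual}
\psi(\mu)=\sup_x\big(\mu\sigma(x)-F(x)\big).
\end{equation}
Add a \emph{starting good} of size $0$ with offsets $(0,\ldots,0,+\infty)$, which does not change $F$. At $x=0$ this good connects $N'$, and an edge of cost zero connects $N'$ to $n$. So $0$ is a vertex, and $F(0)=0$.

Let $W$ be the sum of the capacities. Apply Lemma \ref{lem:real} with $V=W+1$, choosing first $\kappa<1$ and then $\varepsilon$ small. We make one change: the infinite offset of the starting good is replaced by $\varepsilon^{-1}\log(1/\kappa)$. By \eqref{eq:vals}, this good is then worth $\lambda\varepsilon$ to every player. The change has no effect at the points of $\Omega$ where $\gamma_n<\max_{i<n}\gamma_i$. For small $\varepsilon$ these include all the vertices and arcs of the model. At the center $\gamma=(1,\ldots,1)$ everybody claims the starting good, so the center is a vertex, and it is the standard start.

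\smallskip\noindent\textbf{Claim 1.} The first step leads from the center to $x=0$.

\smallskip
By \eqref{eq:der}, the slope of $S$ at the center is the average of the $u_i$ over $S$ minus their average over $N\setminus S$. There player $n$ is the only claimant of the edges that enter $n$. So, as $\varepsilon\to0$, \eqref{eq:vals} gives
\[
\frac{u_n-P}\lambda\to\frac{(n-1)V}\kappa,\qquad\Big|\frac{u_i-P}\lambda\Big|\le V+W+o(1)\quad(i<n).
\]
After multiplication by $\kappa/(\lambda(n-1)V)$, the slope of $S$ thus tends to $-1/(n-|S|)+O(\kappa)$ if $n\notin S$, and to $1/|S|+O(\kappa)$ if $n\in S$. For small $\kappa$ the lowest slope belongs to $S=N'$, which is a direction because of the starting good. This move passes through the points $x=-s\one_{N'}$, $s>0$, inside $\Omega$. At these points player $n$ disputes no good, so the next vertex is $x=0$.

\smallskip
At a vertex $x$ of the model, every direction is a move along $\one_S$ (\emph{upward}) or along $-\one_S$ (\emph{downward}), with $S\subseteq N'$. For an upward direction put $r(x,S)=F'(x;\one_S)/|S|$, where $F'$ is the directional derivative.

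\smallskip\noindent\textbf{Claim 2.} If a vertex $x$ of the model has an upward direction, steepest descent chooses an upward direction that minimizes $r(x,S)$.

\smallskip
We have $|F'(x;\pm\one_S)|\le W<V$. By Lemma \ref{lem:real}(ii), the upward directions descend and the downward ones ascend. As $\varepsilon\to0$, the RNS coordinate of each player in $N'$ tends to $\theta=\kappa/(1+(n-1)\kappa)$. The slope of an upward direction $S$, multiplied by $(n-1+\kappa)\theta/\lambda$, therefore tends to
\[
\frac{F'(x;\one_S)-V|S|}{|S|\,(1-\theta|S|)}=\frac{r(x,S)-V}{1-\theta|S|}.
\]
There are finitely many numbers $r(x,S)$, and they do not depend on $\kappa$. For small $\kappa$, every strict inequality between them is inherited by the slopes. This proves Claim 2.

\smallskip
Say that $x$ is \emph{optimal for $\mu$} if it attains the supremum in \eqref{eq:dual}. The function $\mu\sigma-F$ is concave and affine on each cell. Hence a vertex is optimal exactly when no direction at that vertex increases this function. The vertex $0$ is optimal for $\mu=0$.

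Suppose that the current vertex $x$ is optimal for some $\mu<T$. Let $\mu'$ be the least $r(x,S)$ over its upward directions, or $+\infty$ if there are none. Then $\mu'\ge\mu$. Moreover $x$ is optimal for all parameters between $\mu$ and $\mu'$, since raising the parameter only makes downward directions worse. If $\mu'<T$, then by Claim 2 the algorithm takes an upward direction with $r(x,S)=\mu'$. This direction is an arc of the model, since otherwise $\psi(T)=+\infty$. Along it $\mu'\sigma-F$ is constant, so the next vertex is optimal for $\mu'$.

No vertex is repeated, so eventually $\mu'\ge T$. Thus every $\mu\in[0,T]$ has an optimal vertex that is visited. On $[0,T]$, therefore, $\psi$ is the maximum of the affine functions $\mu\mapsto\mu\sigma(x)-F(x)$ over the visited vertices $x$ of the model. There must be at least $L$ of these, and each is reached by a step.
\end{proof}

It remains to find a network with $n$ nodes for which $\psi$ has many pieces. As in Zadeh's examples \cite{z73}, a smaller network is filled and emptied repeatedly. Because all the nodes send flow at once, a single new node suffices to multiply the number of breakpoints by any given factor.

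\begin{theo}\label{th:steepn}
Let $n\ge3$, $Q\ge1$ and $m\ge\binom n2Q+n+2$ be integers. There is an instance with $n$ players and $m$ goods on which steepest descent with the rule $\ell_0$ makes at least $Q^{n-1}$ steps from the standard start.
\end{theo}

\begin{proof}
For $k=2,\ldots,n$ we build a network on $[k]$, with sink $k$ and $\binom k2Q+1$ edges. Its cost function $\psi_k$ will be finite on an interval $[0,T_k]$, with at least $Q^{k-1}$ breakpoints in the interior. Lemma \ref{lem:param} then gives the theorem.

For $k=2$ take $Q+1$ edges $1\to2$, of capacity $1$ and costs $0,1,\ldots,Q$, and put $T_2=Q+1$.

Given the network on $[k]$, let $\Lambda$ exceed the sum of its costs. Add the node $k+1$ and $Qk$ edges that enter it, each of capacity $kT_k$, with costs $0,\Lambda,2\Lambda,\ldots$\,. In order of cost, their tails run $Q$ times through the list $k,k-1,\ldots,1$. Each node of $[k]$ can send $T_{k+1}=QkT_k$ units directly to the sink, so $\psi_{k+1}$ is finite on $[0,T_{k+1}]$.

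Let $\mu=rkT_k+\nu$, where $r\in\{0,\ldots,Q-1\}$ and $0\le\nu\le T_k$. Distribute the $k\mu$ units that must reach the sink over the new edges in order of cost. The first $rk$ edges are full, and they remove $rkT_k$ units from each node. The next edge removes $k\nu$ units from node $k$. What remains is to send $\nu$ units from each node of $[k-1]$ to $k$ in the old network. This is possible at cost $\psi_k(\nu)$. Call the resulting flow $f^\circ$.

Every optimal flow $f$ agrees with $f^\circ$ on the new edges. Otherwise, decompose the circulation $f^\circ-f$ into simple cycles that agree with it in sign. One of these passes through $k+1$. It raises the flow on a new edge that $f^\circ$ uses, and lowers it on a different new edge that $f^\circ$ does not fill. The first edge is cheaper than the second by at least $\Lambda$, and the rest of the cycle costs less than $\Lambda$. Adding this cycle to $f$ gives a cheaper feasible flow, a contradiction.

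Consequently $\psi_{k+1}(rkT_k+\nu)-\psi_k(\nu)$ is an affine function of $\nu\in[0,T_k]$. Each of the $Q$ disjoint intervals $(rkT_k,\,rkT_k+T_k)$ thus contains at least $Q^{k-1}$ breakpoints of $\psi_{k+1}$, which completes the induction.
\end{proof}

Theorems \ref{th:simplen} and \ref{th:steepn}, together with \eqref{eq:count}, show that for every fixed $n\ge3$ the simple algorithm and steepest descent with the rule $\ell_0$ both take $\Theta(m^{n-1})$ steps in the worst case.

\end{document}
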